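\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\one}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\wt}{\operatorname{wt}}

\begin{document}
\title{Conditional lower bounds for the power series approximation of networks with coupled processors and global breakdowns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Lower bounds for networks with coupled processors}
\institute{}
\maketitle

\begin{abstract}
We consider feed-forward networks with coupled processors and global breakdowns, formed by an entrance station and $n$ further stations. For $n=1$, Dimitriou expanded the mean queue lengths in powers of the capacity share $p$ of the entrance. We determine, up to one factor $n$ and under a standard complexity hypothesis, what this method costs in larger networks. Our bounds concern sparse networks with routes of bounded length, load at most $1/2$, polynomially bounded data and polynomially small error. For these, a recursion gives the coefficient of $p^m$ in time $n^{m+1+o(1)}$. Under the strong exponential time hypothesis, for every $m\geq2$, no exponent below $m$ is attainable on all such classes, by any algorithm. Under the exponential time hypothesis, no method computes the mean queue length itself within $\varepsilon$ in time $n^{O(1)}\varepsilon^{-o(1)}$. This last bound holds for every fixed rational $p\in(0,1)$. It also holds without coupling, provided that jobs arrive during breakdowns.
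\end{abstract}

\section{Introduction}
The mean queue lengths of a Jackson network follow from one system of linear equations \cite{jackson}. This is no longer so when the stations share a common service capacity, or when jobs keep arriving while the whole network is under repair. Exact results for such systems are mostly confined to two stations.

Dimitriou \cite{dim} studied a tandem of two stations with both features. Besides solving a boundary value problem, he applied the power series approximation (PSA), which expands the stationary distribution in the capacity share $p$ of the first station. He proposed to carry the analysis over to more stations and general routing, where boundary value problems are not available.

In this work we ask how efficient such an extension can be. For feed-forward networks the PSA does extend, and each further coefficient multiplies its cost by the number of stations. Under a standard hypothesis of complexity theory, we show that this growth belongs to the coefficients themselves and cannot be avoided by another way of computing them.

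\subsection{Related work}
The analysis of coupled processors goes back to \cite{fi}. The tandem without breakdowns was treated in \cite{ro,lr}. The PSA in a sharing parameter was introduced in \cite{wlb} for two parallel queues, and our recursion extends those of \cite{wlb,dim}. Expansions in the load, which apply to many queues, were developed in \cite{blanc,hkr}. Breakdown mechanisms that preserve a product form are studied in \cite{sbdh}.

The closest hardness results that we know concern other models or other tasks. Blocking probabilities of loss networks are \#P-hard to compute \cite{lmk}, and the optimal control of multiclass networks requires exponential time \cite{pt}. Comparing a stationary probability with a rational number is undecidable for general random walks in an orthant and for queues under generalized priority policies \cite{gam}. Our networks have one class of jobs, exponential services, no feedback, no control and an explicit stability condition. We know of no earlier lower bound for the cost of the PSA.

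We borrow several devices. Splitting the variables of a formula into $k$ groups to obtain a bound $n^{k}$ is taken from \cite{pw}. Carrying partial assignments along parallel lines while clauses are checked is as in \cite{lms}. Signed gadgets and interpolation go back to \cite{val1,val2}. Appendix~\ref{app:AB} uses Gontcharoff polynomials in the way they are used for the final size of an epidemic \cite{lp}.

\subsection{Our contribution}
\paragraph{Fundamental contribution} We work with \emph{$L$-bounded} networks: they are sparse, and they have routes of at most $L$ stations, load at most $1/2$ and data of size at most $n^L$ (Definition~\ref{def}). The permitted error is $n^{-L}$.
\begin{enumerate}
\item For fixed $m$ and $L$, the coefficient of $p^m$ in a mean queue length can be computed in time $n^{m+1}(\log n)^{O(1)}$ (Theorem~\ref{th:up}).
\item Under the strong exponential time hypothesis (SETH), for all $m\geq2$ and $\delta>0$ there is an $L$ for which time $O(n^{m-\delta})$ is impossible (Theorem~\ref{th:coef}).
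\item Under the exponential time hypothesis (ETH), for every $C$ there is an $L$ for which the mean queue length itself cannot be computed in time $O(n^C)$ (Theorem~\ref{th:mean}). Coupling alone causes this, and so do arrivals during breakdowns alone.
\end{enumerate}
The third result excludes any method whose cost is polynomial in the size of the network and in the number of correct digits. It does not exclude a cost polynomial in $1/\varepsilon$, as in simulation. The lower bounds concern growth in $n$, and they use routes that split and merge.

\paragraph{Method} The coefficient of $p^m$ involves $m+1$ jobs beyond the entrance. We let $m$ of them store a truth assignment in their positions, while the last one meets them in turn and checks the clauses. The difficulty is that jobs are routed independently and can only delay each other, and that we observe the mean of just one queue. We recover a light-traffic coefficient exactly and continue it to negative routing probabilities and to a negative service rate. The former cancel the histories in which a meeting is missed. The latter produces a pole whose leading coefficient counts the satisfying assignments.

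Section~\ref{sec:mod} describes the model. Section~\ref{sec:psa} extends the PSA, and Section~\ref{sec:low} proves the lower bounds. Three technical lemmas are proved in the appendices.

\section{The model and the functional equation}\label{sec:mod}
The stations are $0,1,\ldots,n$. At station $i$ a job needs an exponential amount of work with parameter $\nu_i$. It then moves to a station $j>i$ with probability $r_{ij}$, and leaves with probability $1-\sum_jr_{ij}$. Operating periods end at rate $\gamma\geq0$. Each is followed by a setup period, which ends at rate $\tau>0$ and during which no station works. Jobs arrive at station $0$ in a Poisson stream, of rate $\lambda_0$ in operating periods and $\lambda_1$ in setup periods. We assume that $\bar\lambda:=\lambda_0+\gamma\lambda_1/\tau>0$.

In the \emph{coupled} network the non-empty stations share one unit of capacity in proportion to their weights. The weight is $p\in[0,1)$ for station $0$ and $(1-p)w_i>0$ for station $i\geq1$. If only station $0$ is non-empty it receives the whole capacity, also when $p=0$. The case $n=1$, $r_{01}=w_1=1$ is the model of \cite{dim}. In the \emph{uncoupled} network every station has its own unit of capacity.

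Let $\omega_i=1/\nu_i+\sum_jr_{ij}\omega_j$ be the mean remaining work of a job at station $i$. We assume throughout that the load $\rho:=\bar\lambda\omega_0$ is less than $1$.

Deleting the setup periods leaves a Markov chain on the queue length vectors $q=(q_0,\ldots,q_n)$. In this chain batches of $j\geq1$ jobs arrive at rate
\begin{equation}\label{beta}
\beta_j=\lambda_0\one{j=1}+\frac{\gamma\tau}{\tau+\lambda_1}\Big(\frac{\lambda_1}{\tau+\lambda_1}\Big)^j .
\end{equation}
The function $U(q)=\sum_i\omega_iq_i$ has drift $\rho$ at $q=0$. Elsewhere its drift is at most $\rho-1$, with equality in the coupled network. So the chain has a unique stationary law $\pi$, and $\pi(0)=1-\rho$ in the coupled network. Setup periods start at a constant rate, so the state at their start has law $\pi$. The stationary mean queue lengths of the original system are therefore
\begin{equation}\label{mean}
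E(Q_j)=\sum_qq_j\pi(q)+\one{j=0}\frac{\gamma\lambda_1}{\tau(\gamma+\tau)} .
\end{equation}

Consider the coupled network and write $q=(a,u)$, with $a=q_0$. Let $|u|=\sum_{i\geq1}u_i$ and $W(u)=\sum_{i\geq1}w_i\one{u_i>0}$. We use three matrices indexed by $u$.
\begin{itemize}
\item $S$ is the generator of stations $1,\ldots,n$ when they have the whole capacity and no input. Its row $u=0$ is zero.
\item $T$ is the stochastic matrix that adds a job at station $j$ with probability $r_{0j}$, and otherwise changes nothing.
\item $\Theta$ is diagonal and gives the share of a non-empty station $0$. Its entries are $1$ at $u=0$ and $p/(p+(1-p)W(u))$ elsewhere.
\end{itemize}
Let $\Pi(x)$ be the row vector with entries $\sum_a\pi(a,u)x^a$. The balance equations read
\begin{equation}\label{fe}
\Pi(x)[\Lambda(x)I-S]=[\Pi(x)-\Pi(0)]\,\Theta\,[\nu_0(x^{-1}T-I)-S],
\end{equation}
where
\[
\Lambda(x)=\sum_j\beta_j(1-x^j)=\lambda_0(1-x)+\frac{\gamma\lambda_1(1-x)}{\tau+\lambda_1(1-x)} .
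\]

\begin{definition}\label{def}
A network with $n\geq2$ is \emph{$L$-bounded} if at most $Ln$ of the $r_{ij}$ are positive, every path of the routing graph has at most $L$ stations, $\rho\leq1/2$, and all parameters are ratios of integers not exceeding $n^L$.
\end{definition}
The routing is given as the list of the positive $r_{ij}$. Running times refer to a random access machine.

\section{Power series approximation in $p$: the upper bound}\label{sec:psa}
\begin{lemma}\label{lem:an}
In the coupled network $\pi$ is analytic in $p$ near $0$, with values in the space $\ell^1$ with weight $e^{\eta U}$, for some $\eta>0$. Its coefficient of $p^l$ vanishes at all states with $|u|>l+1$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:an}.
\end{proof}
We may thus write
\[
\Pi(x)=\sum_{l\geq0}V_l(x)p^l,\qquad E(Q_j)=\sum_{m\geq0}v_{m,j}p^m ,
\]
where each $V_l$ is analytic in a disc of radius larger than $1$.

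\begin{theorem}\label{th:up}
Fix $m$. For a coupled network with $\rho<1$ and with $e$ positive routing probabilities, $v_{m,j}$ can be computed exactly with $O(n^m(n+e))$ arithmetic operations. For fixed $L$ and $L$-bounded networks, it can be computed within $n^{-L}$ in time $n^{m+1}(\log n)^{O(1)}$.
\end{theorem}
\begin{proof}
Write $\Theta=\sum_i\Theta_ip^i$. Then $\Theta_0$ is the projection on $u=0$. For $i\geq1$ the entries of $\Theta_i$ are $0$ at $u=0$ and $W^{-1}(1-W^{-1})^{i-1}$ elsewhere. Let $e_0$ be the unit row vector at $u=0$, and let $y_l(x)$ be the entry $u=0$ of $V_l(x)-V_l(0)$. The coefficient of $p^l$ in (\ref{fe}) is
\begin{align}
V_l\,[\Lambda I-S]&=\nu_0y_l\,e_0(x^{-1}T-I)+F_l,\label{rec}\\
F_l&=\sum_{i=1}^l[V_{l-i}(x)-V_{l-i}(0)]\,\Theta_i\,[\nu_0(x^{-1}T-I)-S].\nonumber
\end{align}
By Lemma~\ref{lem:an}, only the states with $|u|\leq m+1$ are needed. On these $S$ is triangular in a suitable order, since the routing is feed-forward, and $S_{uu}<0$ for $u\neq0$.

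Let $\psi(x)$ be the column vector with $\psi_0=1$ and $[\Lambda I-S]\psi=\Lambda e_0^{\top}$, and let $\chi=e_0T\psi$. Multiply (\ref{rec}) by $\psi$ and use $\pi(0)=1-\rho$. This gives
\begin{equation}\label{yl}
y_l=x\,\frac{F_l\psi-(1-\rho)\Lambda\one{l=0}}{\Delta},\qquad \Delta(x)=x(\Lambda(x)+\nu_0)-\nu_0\chi(x).
\end{equation}
Here $\chi(x)$ is the Laplace transform, at $\Lambda(x)$, of the work that a job needs after station $0$. This work has mean $\omega_0-1/\nu_0$, and $\Lambda'(1)=-\bar\lambda$. Hence
\[
\Delta(0)=-\nu_0\chi(0)\neq0,\qquad\Delta(1)=0,\qquad\Delta'(1)=\nu_0(1-\rho)\neq0 .
\]

For $l=0,\ldots,m$ we compute $F_l$, then $y_l$ from (\ref{yl}), and then the entries $u\neq0$ of $V_l$ from the triangular system (\ref{rec}). We do this twice, starting each time from Taylor expansions with $m+3$ terms. The first run is at $x=0$ and yields the constants $V_l(0)$. Each of its steps loses at most one term, in the division by $x$. The second run is at $x=1$. Each of its steps loses one term, when the vanishing constant terms of the numerator and denominator in (\ref{yl}) are dropped. We obtain $V_m(1)$ and $V_m'(1)$, and so $v_{m,j}$ by (\ref{mean}).

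The restriction of $S$ has $O(n^m(n+e))$ non-zero entries. The matrix $T$ is applied only to row vectors supported on $|u|\leq m$, at cost $O(n^{m+1})$. This proves the first claim.

In an $L$-bounded network each triangular system is solved in at most $(m+1)L$ stages. The computation is therefore a circuit of bounded depth, made of sums of $n^{O(1)}$ terms and of binary products and quotients. Its divisors are positive sums of parameters, the numbers $\Lambda(x)-S_{uu}$ with $x\in\{0,1\}$ and $u\neq0$, and $\Delta(0)$ and $\Delta'(1)$. All have modulus at least $n^{-O(1)}$, because $\rho\leq1/2$ and $\chi(0)\geq\min_i(\nu_i/(\nu_i+\Lambda(0)))^L$. So all intermediate values are at most $n^{O(1)}$, and rounding errors grow by at most such a factor. Arithmetic with $O(\log n)$ digits suffices.\qed
\end{proof}

\section{The lower bounds}\label{sec:low}
Let $\mathrm{SAT}(c)$ be the satisfiability problem for formulas in conjunctive normal form with $h$ variables and at most $ch$ clauses. We use the two hypotheses of \cite{ip} through the following consequences of the sparsification lemma \cite{ipz}.
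\begin{description}
\item[ETH] implies that there are $c$ and $\delta_0>0$ such that $\mathrm{SAT}(c)$ cannot be solved in time $O(2^{\delta_0h})$.
\item[SETH] implies that for every $\delta_0>0$ there is a $c$ such that $\mathrm{SAT}(c)$ cannot be solved in time $O(2^{(1-\delta_0)h})$.
\end{description}

The breakdown mechanism may be prescribed in advance. Fix rational numbers $\tau>0$ and $\gamma,\hat\lambda_0,\hat\lambda_1\geq0$ with $\hat\lambda_0+\gamma\hat\lambda_1>0$. All networks in this section have these $\gamma$ and $\tau$, weights $w_1=\cdots=w_n=1$, and arrival rates $\lambda_i=s\hat\lambda_i$ for some $s>0$.

\begin{theorem}\label{th:coef}
Assume SETH. For every $m\geq2$ and $\delta>0$ there is an $L$ such that no algorithm computes $v_{m,n}$ within $n^{-L}$, for all $L$-bounded coupled networks, in time $O(n^{m-\delta})$.
\end{theorem}

\begin{theorem}\label{th:mean}
Assume ETH. Consider either coupled networks with a fixed rational $p\in(0,1)$, or uncoupled networks with $\gamma\hat\lambda_1>0$. For every $C$ there is an $L$ such that no algorithm computes $E(Q_n)$ within $n^{-L}$, for all $L$-bounded networks of this kind, in time $O(n^C)$.
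\end{theorem}

\begin{remark}
An $L$-bounded network is described by $O(n\log n)$ bits. So Theorem~\ref{th:mean} excludes algorithms with error $\varepsilon$ whose running time is a polynomial in the input length multiplied by $\varepsilon^{-o(1)}$. Its condition on uncoupled networks cannot be dropped. If $\gamma\hat\lambda_1=0$, then $\pi$ is the law of a Jackson network, and the means take $O(n+e)$ arithmetic operations.
\end{remark}

We prove both theorems together. We call the situation of Theorem~\ref{th:coef} \emph{case I}, and that of Theorem~\ref{th:mean} \emph{case II}. Fix $c$, integers $k\geq2$ and $J\geq1$, and put
\[
N=k+1,\qquad R=kJ,\qquad\mu=N^2 .
\]
In case I we will have $k=m$. Constants may depend on all fixed quantities, but not on the formula.

\subsection{The network of a formula}
Let $\varphi$ be an instance of $\mathrm{SAT}(c)$. Split its variables into $k$ groups of size at most $\lceil h/k\rceil$, and its clauses into $J$ blocks of size at most $\lceil ch/J\rceil$. For an integer $r$, let $\mathcal X_r$ be the set of truth assignments to the group whose index is congruent to $r$ modulo $k$.

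There are $R$ \emph{rounds}. Round $r=(j-1)k+i$, with $1\leq i\leq k$, confronts group $i$ with block $j$. Let $\mathcal Y_r$ be the family of all subsets of block $j$ if $i<k$. Let $\mathcal Y_r=\{\emptyset\}$ if $i=k$ or $r=0$. For $(\alpha,Y)\in\mathcal X_r\times\mathcal Y_{r-1}$, let $Y'$ consist of $Y$ and the clauses of block $j$ satisfied by $\alpha$. If $i<k$, the pair is \emph{admissible} and its \emph{output} is $Y'$. If $i=k$, it is admissible when $Y'$ is the whole block, and its output is then $\emptyset$.

Besides station $0$, the network has the following stations.
\begin{itemize}
\item \emph{Data stations} $\mathsf d_r(\alpha)$, for $1-k\leq r\leq R$ and $\alpha\in\mathcal X_r$, with service parameter $1$.
\item \emph{Messenger stations} $\mathsf m_r(Y)$, for $0\leq r\leq R$ and $Y\in\mathcal Y_r$, with service parameter $\theta\geq1$. We write $z=\mathsf m_R(\emptyset)$.
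\item For each round $r$ and each admissible pair, a \emph{gate}. It consists of two stations $\mathsf g_r^{\pm}(\alpha,Y)$ with service parameter $\mu$.
\end{itemize}
Let $n$ be the number of these stations. The routing depends on $4R$ numbers $t^{\pm}_{r,1},t^{\pm}_{r,2}\in[0,1]$, denoted collectively by $t$.
\begin{itemize}
\item Station $0$ sends a job to $\mathsf m_0(\emptyset)$ and to each $\mathsf d_r(\alpha)$ with $r\leq0$, with probability $1/n$ each.
\item Station $\mathsf g^{\pm}_r(\alpha,Y)$ is entered from $\mathsf d_{r-k}(\alpha)$ with probability $t^{\pm}_{r,1}/n$, and from $\mathsf m_{r-1}(Y)$ with probability $t^{\pm}_{r,2}/n$.
\item Station $\mathsf g^{\pm}_r(\alpha,Y)$ sends a job to $\mathsf d_r(\alpha)$ or to $\mathsf m_r(\text{output})$, with probability $1/2$ each.
\item The stations $\mathsf d_r(\alpha)$ with $r>R-k$ send every job to $z$.
\end{itemize}
The routing graph is acyclic, and $z$ can be numbered last. There are at most $4n$ arcs, paths have at most $2R+3$ stations, and
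\begin{equation}\label{size}
2^{h/k}\leq n=O(2^{h/k+ch/J}).
\end{equation}
The network can be written down in time $n(\log n)^{O(1)}$.

Put $\mu_i=\nu_i$ for $i\geq1$. For $q\neq0$ in the coupled network, put
\[
w_0=\frac p{1-p},\qquad\mu_0=w_0\nu_0,\qquad\sigma(q)=\sum_{i\geq0}w_i\one{q_i>0}.
\]
In the uncoupled network put $\mu_0=\nu_0$ and $\sigma(q)=1$. In both, a non-empty station $i$ completes a service at rate $\mu_i/\sigma(q)$. Let $\sigma(0)=1$ and $M(q)=\sum_{i\geq0}\mu_i\one{q_i>0}$. The parameter $\nu_0\geq1$ is a rational constant, to be chosen in Lemma~\ref{lem:AB}. In case II we require $\mu_0\geq N^2$.

\subsection{A light-traffic coefficient}
A \emph{path} $\xi$ is a sequence of $l\geq1$ events that starts in the empty state and visits only non-empty states $q^{[1]},\ldots,q^{[l]}$. Give a batch of size $j$ that arrives in state $q$ the factor $\beta_j\sigma(q)$. Give a service completion at station $i$ the factor $\mu_i$ times the probability of the move or exit that follows. With $\beta=\sum_j\beta_j$, define
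\begin{equation}\label{wt}
\wt(\xi)=\sigma(q^{[l]})\,\frac{\text{product of the factors of the events}}{\prod_{i=1}^l[\beta\sigma(q^{[i]})+M(q^{[i]})]} .
\end{equation}
By regeneration at the empty state, $\pi(q)/\pi(0)$ is the total weight of the paths that end in $q$. Writing $q_z(\xi)$ for the final queue length at $z$, we have
\begin{equation}\label{reg}
E(Q_z)=\frac{\sum_\xi q_z(\xi)\wt(\xi)}{1+\sum_\xi\wt(\xi)} .
\end{equation}
By (\ref{beta}), $\beta_j=b_js^j+O(s^{j+1})$ with $b_j=\hat\lambda_0\one{j=1}+\gamma(\hat\lambda_1/\tau)^j$, and $b_1>0$. So a path in which $j$ jobs arrive has weight $O(s^j)$.

Let $G(s)$ be $v_{k,z}$ in case I and $E(Q_z)$ in case II. Let $\Gamma(\theta,t)$ be its Taylor coefficient of $s^N$.

\begin{lemma}\label{lem:rec}
The function $\Gamma$ is a polynomial in $t$ and rational in $\theta$, of bounded degree. There is a constant $L$ such that, for large $h$, $\Gamma$ can be found exactly in time $(\log n)^{O(1)}$ from $O(\log n)$ values of $G$. Each of these values belongs to an $L$-bounded network and is needed only within $n^{-L}$.
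\end{lemma}
\begin{proof}
See Appendix~\ref{app:rec}.
\end{proof}

Once $\Gamma$ is known, we may evaluate it at parameters that describe no queueing network. Substitute $t^{\pm}_{r,i}=\pm t_{r,i}$, and let $\Gamma^*(\theta)$ be the coefficient of the monomial $\prod_{r=1}^Rt_{r,1}t_{r,2}$.

\subsection{The pole at $\theta=-k$}
We first define two quantities, which describe the filling and the emptying of the network.

Suppose that station $0$ releases $N$ jobs to $N$ prescribed stations: first $f$ data stations, then a messenger station, then $k-f$ data stations. Let $(a,i)$ be the state with $a$ jobs at station $0$ after $i$ releases, where $0\leq i\leq k$ and $a+i\leq N$. For $(a,i)\neq(0,0)$, the coupled network has $\sigma(a,i)=w_0\one{a>0}+i$. At $\theta=-k$ the released jobs contribute to $M$ the amount
\[
M_i=i\quad(i\leq f),\qquad M_i=i-N\quad(i>f).
\]
Define $u_f(0,0)=1$ and, for the other states,
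\begin{equation}\label{u}
(\mu_0\one{a>0}+M_i)\,u_f(a,i)=\sum_{j=1}^ab_j\sigma(a-j,i)\,u_f(a-j,i)+\mu_0u_f(a+1,i-1),
\end{equation}
where the last term is absent for $i=0$. Put
\[
A=\mu_0\sum_{f=0}^ku_f(1,k).
\]
Let $A^*$ be the coefficient of $p^k$ in $A$ in case I, and let $A^*=A$ in case II.

Next, start with one job at $z$ and $k$ jobs at distinct data stations that feed $z$. Let there be no arrivals, and let each non-empty station $i$ serve at rate $\mu_i$. Let $H(\theta)$ be the expected integral over time of $q_z\sigma(q)$. This is a rational function with at most a simple pole at $\theta=-k$. Let $B$ be its residue there.

\begin{lemma}\label{lem:pole}
The coefficient of $(\theta+k)^{-R-1}$ in the Laurent expansion of $\Gamma^*$ at $-k$ equals $K A^*B$ times the number of satisfying assignments of $\varphi$, where $K>0$.
\end{lemma}
\begin{proof}
\emph{Step 1: the singular states.} Call a state \emph{resonant} if it consists of one job at a messenger station and $k$ jobs at distinct data stations. Then $M(q)=\theta+k$.

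Consider any state with at most $N$ jobs, not all of them at station $0$. Suppose that $j_1$ data stations, $j_2$ messenger stations and $j_3$ gate stations are non-empty. At $\theta=-k$ they contribute $j_1-kj_2+N^2j_3$ to $M$, and this vanishes only in resonant states. In case II, a non-empty station $0$ makes $M$ positive, since $\mu_0\geq N^2$. In case I, $\mu_0$ vanishes at $p=0$, and the states with only station $0$ non-empty enter (\ref{wt}) through the ratios $\sigma/M=1/\nu_0$ and $\mu_0/M=1$. So only resonant states give factors that are singular at $\theta=-k$, or at $(p,\theta)=(0,-k)$ in case I. In particular, in case I we may extract the coefficient of $p^k$ last.

Paths with fewer than $N$ arrivals have no resonant state, and the numerator of (\ref{reg}) is $O(s)$. Hence, up to regular terms, the coefficient of $s^N$ in (\ref{reg}) is
\begin{equation}\label{lead}
\sum_{\xi\text{ with }N\text{ arriving jobs}}q_z(\xi)\wt_0(\xi).
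\end{equation}
Here $\wt_0$ is (\ref{wt}) with $\beta_j$ replaced by $b_j$ in the numerator and $\beta$ replaced by $0$ in the denominator.

\emph{Step 2: cancellation.} After the substitution $t^\pm_{r,i}=\pm t_{r,i}$ the exit probabilities no longer depend on $t$. The monomial defining $\Gamma^*$ thus selects the paths in which each round is entered exactly once from a data station and exactly once from a messenger station.

A \emph{spell} of a gate is a maximal run of consecutive states in which at least one of its two stations is non-empty. Exchanging the two stations throughout a spell gives another path. It multiplies the term in (\ref{lead}) by $(-1)^j$, where $j$ is the number of entries in the spell. Applied to the first spell with an odd number of entries, this is a sign-reversing involution. We may therefore discard all paths that have such a spell.

In each remaining path, the two entries of round $r$ belong to one spell of one gate $(\alpha_r,Y_r)$. The first job stays in the gate until the second has entered. For $r>k$, station $\mathsf d_{r-k}(\alpha_r)$ can be reached only through round $r-k$, so $\alpha_r=\alpha_{r-k}$. Likewise, for $r>1$, $Y_r$ is the output of the gate used in round $r-1$. Thus the gates used are determined by the assignment $(\alpha_1,\ldots,\alpha_k)$. They all exist, that is, all the pairs are admissible, exactly when this assignment satisfies $\varphi$. We fix a satisfying assignment and sum over its paths.

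\emph{Step 3: the order of the pole.} Let $T_r$ be the moment of the second entry in round $r$. Round $r+1$ needs a job that has left round $r$, so $T_1<\cdots<T_R$. These moments cut the path into $R+1$ intervals. A gate entered inside an interval stays non-empty until the end of that interval.

Between two resonant states no job arrives or leaves, because all $N$ jobs are present in both. If they lay in the same interval, no gate could be entered between them either. The only events left are moves from data stations to $z$, and these increase the number of jobs at messenger stations. So each interval contains at most one resonant state. The pole has order at most $R+1$, and the required coefficient comes from the paths with a resonant state in every interval. Call these states $q^0,\ldots,q^R$.

\emph{Step 4: the coefficient.} No gate is entered before $q^0$. The jobs of $q^0$ must later enter the rounds $1,\ldots,k$, so they are at $\mathsf m_0(\emptyset)$ and at $\mathsf d_{r-k}(\alpha_r)$, $1\leq r\leq k$. The path up to $q^0$ consists of arrivals and releases only. By (\ref{u}), these initial pieces contribute $k!\,n^{-N}A$, not counting the factor $1/M(q^0)$.

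Between $q^{r-1}$ and $q^r$, two jobs pass through the gate of round $r$, and no other gate is entered. The other $k-1$ jobs do not move. Indeed, they could only move to $z$. Both jobs from the gate would then have to be at $\mathsf d_r(\alpha_r)$ in $q^r$, which is not resonant. So in $q^r$ one of the two jobs is at $\mathsf d_r(\alpha_r)$ and the other is at a messenger station. This station is $\mathsf m_r(\text{output})$: for $r=R$ there is no other choice, and for $r<R$ round $r+1$ has to be entered from it.

At $\theta=-k$, and without the factors $1/M$ of its two ends, this passage contributes
\[
g_r=\frac{-k}{n^2}\Big(\frac1{\mu+k}+\frac1{\mu-1}\Big)\cdot2\Big(\frac{\mu}{\mu+k-1}-\frac{2\mu}{2\mu+k-1}\Big)\cdot g_r' .
\]
The first factor accounts for the two orders of entry. The second accounts for the first service completion in the gate. The jobs are either at the same station (two ways, sign $+$) or at different stations (two ways, sign $-$). The last factor accounts for the rest of the passage:
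\[
g_r'=\frac\mu4\Big(\frac1{\mu+k}+\frac1{\mu-1}\Big)+\one{r=R}\,\frac{\mu}{4(\mu+k)}\Big(\frac1k+\frac1{\mu-1}\Big).
\]
Its second term covers the case in which both jobs go to $\mathsf d_R(\alpha_R)$ and one continues to $z$. Since $k\geq2$, the first two factors of $g_r$ are negative. Hence $g_r>0$.

The states $q^0,\ldots,q^{R-1}$ give $(\theta+k)^{-R}$. The sum over all continuations from $q^R$, including the factor $1/M(q^R)$, is $H(\theta)$. Only $A$ depends on $p$, because station $0$ is empty from $q^0$ on. The lemma follows with $K=k!\,n^{-N}g_1\cdots g_R$.\qed
\end{proof}

It remains to see that $A^*B$ does not vanish. This is where the loss of the product form enters. In an uncoupled network with $\gamma\hat\lambda_1=0$ one finds $u_f(a,i)=b_1^{a+i}\mu_0^{-a}/(M_1\cdots M_i)$, and $A=0$ by (\ref{alt}) below.

\begin{lemma}\label{lem:AB}
We have $B\neq0$ for all $k\geq2$. The constant $\nu_0$ can be chosen so that $A^*\neq0$, for all $k\geq2$ in case I and for all sufficiently large $k$ in case II.
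\end{lemma}
\begin{proof}
See Appendix~\ref{app:AB}.
\end{proof}

\subsection{Proofs of Theorems \ref{th:coef} and \ref{th:mean}}
Choose $\nu_0$ by Lemma~\ref{lem:AB} and $L$ by Lemma~\ref{lem:rec}. Suppose that $G$ can be computed within $n^{-L}$ on $L$-bounded networks in time $O(n^C)$, where $C\geq1$. Then we can find $\Gamma$, and from it the coefficient in Lemma~\ref{lem:pole}. This coefficient is non-zero exactly when $\varphi$ is satisfiable. By (\ref{size}), we solve $\mathrm{SAT}(c)$ in time
\begin{equation}\label{time}
2^{C(1/k+c/J)h}\,h^{O(1)} .
\end{equation}

For Theorem~\ref{th:coef} we may assume $\delta\leq1$. Take $c$ from SETH with $\delta_0=\delta/(3m)$. Let $k=m$, $C=m-\delta$ and $J\geq2cm^2/\delta$. Then $C(1/k+c/J)\leq1-\delta/(2m)$, so (\ref{time}) contradicts the choice of $c$.

For Theorem~\ref{th:mean} we may assume $C\geq1$. Take $c$ and $\delta_0$ from ETH. Let $k>2C/\delta_0$ be large enough for Lemma~\ref{lem:AB}, and let $J\geq ck$. Then $C(1/k+c/J)<\delta_0$, which is again a contradiction.\qed

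\begin{remark}
The networks used are not stiff. Their service parameters lie between $1$ and a constant, and their loads are bounded below by a positive constant (Appendix~\ref{app:rec}). If the hypotheses are assumed for randomized algorithms, both theorems hold for randomized algorithms too: repeat each of the $O(\log n)$ calls $O(\log n)$ times and take the median.
\end{remark}

\section{Conclusion}
The PSA of \cite{dim} extends to feed-forward networks. Under SETH, the best exponent of $n$ in the cost of its coefficient of order $m\geq2$, taken over all classes of $L$-bounded networks, lies between $m$ and $m+1$. Under ETH, no other method gives the means at a cost polynomial in the size of the network and in the number of digits.

Two questions remain open. One is the exact exponent. The other is the cost for a long line of coupled stations, where there is no routing graph in which to store a formula.

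\appendix
\section{On the analyticity at $p=0$}\label{app:an}
\textbf{Proof of Lemma \ref{lem:an}.} We use a standard Lyapunov function argument; compare \cite{fmm}. Uniformize the chain at a rate that does not depend on $p$. Let $P_p$ be its transition matrix and $P_p'$ the restriction to non-empty states. In these states $U$ has drift $\rho-1<0$, and its jumps have uniformly exponential tails. So for small $\eta>0$ the matrix $P_0'$ has norm less than $1$ on row vectors in $\ell^1$ with weight $e^{\eta U}$.

The matrix $P_p'$ is a finite linear combination of bounded operators, whose coefficients are rational in $p$ and regular at $0$. Hence $P_p(0,\cdot)\sum_{i\geq0}(P_p')^i$, with $P_p(0,\cdot)$ restricted to non-empty states, converges and is analytic for small complex $p$. For $p\geq0$ it equals $\pi/(1-\rho)$ on the non-empty states.

To reach a state with $|u|>l+1$ from the empty state, station $0$ must complete at least $l+1$ services while $u\neq0$. Each such transition has a factor $p$. This proves the second claim.\qed

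\section{On the recovery of $\Gamma$}\label{app:rec}
\textbf{Proof of Lemma \ref{lem:rec}.} \emph{A uniform bound.} By (\ref{beta}) there is an integer constant $c_0$ such that $|\beta_j|\leq(c_0|s|)^j$ for all $j$ and all complex $s$ with $|s|\leq1/c_0$. In case I let $p$ be complex with $|p|\leq1/(5\nu_0)$, so that $|w_0|\leq|\mu_0|\leq1/4$. For every $q\neq0$,
\[
|\sigma(q)/M(q)|\leq2,\qquad\sum_{i:\,q_i>0}|\mu_i/M(q)|\leq2 .
\]
In case II this follows from $\nu_i\geq1$. In case I the two quantities are $1/\nu_0$ and $1$ if only station $0$ is non-empty. Otherwise both are at most $(M'+1/4)/(M'-1/4)\leq5/3$, where $M'\geq1$ is the contribution of the other stations to $M$.

Let $|s|\leq s_0:=1/(c_08^{2R+5})$. Then $|\beta|\leq1/4$, so $|1+\beta\sigma/M|\geq1/2$. Consider the paths with $j$ arriving jobs and $l$ events. From each batch of size $i$ take out the factor $(2c_0|s|)^i$, which leaves at most $2^{-i}$ of $|\beta_i|$. In (\ref{wt}), pair each event after the first with the denominator of the state that it leaves. Summed in absolute value over all choices, the first event contributes at most $1$, each later event at most $4+4$, and the final state at most $4$. Since $l\leq j(2R+4)$, the paths with $j$ arriving jobs have total absolute weight at most
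\[
(2c_0|s|\,8^{2R+4})^j\leq4^{-j}.
\]
So (\ref{reg}) is analytic, jointly in $(s,p)$ in case I, and has modulus at most $(4/9)/(2/3)<1$. By Cauchy's estimate in $p$, in both cases $|G(s)|\leq K_0:=(5\nu_0)^k$ for $|s|\leq s_0$. For real $s\in(0,s_0]$, the load satisfies $b_1s/\nu_0\leq\rho\leq c_0s_0(2R+3)\leq1/2$.

\emph{Denominators.} Only paths with at most $N$ arriving jobs affect $\Gamma$, and these have bounded length. The weight of each is a product of routing probabilities and of a rational function of $(s,p,\theta)$ from a finite list that does not depend on $\varphi$. The routing and exit probabilities are affine in $t$, with coefficients in $\frac1{2n}\mathbb Z$. Hence there are a constant integer $d_0\geq1$ and a fixed polynomial $D\in\mathbb Z[\theta]$ without positive zeros such that
\[
n^{d_0}D(\theta)\Gamma(\theta,t)\in\mathbb Z[\theta,t]
\]
has degree at most $d_0$. By interpolation, $\Gamma$ is determined by its values for $\theta\in\{1,\ldots,d_0+1\}$ and $t\in\{0,1/d_0,\ldots,1\}^{4R}$. This grid has constant size. Each value is a rational number with a known denominator of size $O(n^{d_0})$. It can therefore be found by rounding an approximation with polynomially small error.

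\emph{Approximation.} Fix a grid point and an integer $d>N$. Let $P$ be the polynomial of degree less than $d$ that interpolates $G$ at the points
\[
s_i=\frac{(d+i)s_0}{16d}\in\Big[\frac{s_0}{16},\frac{s_0}8\Big],\qquad1\leq i\leq d .
\]
On the circle $|s|=s_0/8$, Hermite's remainder formula gives
\[
|G-P|\leq K_0\,\tfrac87\,(\tfrac27)^d\leq K_02^{-d}.
\]
On the same circle, the moduli of the Lagrange basis polynomials have sum at most
\[
\sum_{i=1}^d\frac{(4d)^{d-1}}{(i-1)!\,(d-i)!}=\frac{(8d)^{d-1}}{(d-1)!}\leq32^d .
\]
Suppose that the values $G(s_i)$ are known within $64^{-d}$. By Cauchy's estimate, the coefficient of $s^N$ in their interpolating polynomial is within $(K_0+1)2^{-d}(8/s_0)^N$ of $\Gamma$. So some $d=O(\log n)$ suffices for the rounding. For a large constant $L$ we then have $n^{-L}\leq64^{-d}$, and all the networks used are $L$-bounded.\qed

\section{On the factors $A^*$ and $B$}\label{app:AB}
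\textbf{Proof of Lemma \ref{lem:AB}.} \emph{The factor $B$.} Let $(j,i)$ be the state with $j$ jobs at distinct data stations feeding $z$ and $i$ jobs at $z$. Let $H_i$ be the expected integral of $q_z$ from $(k,i)$, for $i=0,1$. Let $\mathcal T(j,i)$ be the mean time until $z$ is first empty. Drive the systems started from $(k,1)$ and $(k,0)$ by the same clocks. Their queues at $z$ differ by one until the larger is empty, and agree afterwards. So $H_1=H_0+\mathcal T(k,1)$. The function $H_0$ is regular at $\theta=-k$, since it involves only $k$ jobs.

The numbers $\mathcal T$ are determined by $\mathcal T(j,0)=0$ and
\[
(j+\theta)\mathcal T(j,i)=1+j\mathcal T(j-1,i+1)+\theta\mathcal T(j,i-1),\qquad i\geq1 .
\]
Put $x_l=\theta/(\theta+l)$, and define $\zeta_1,\zeta_2,\ldots$ by
\begin{equation}\label{zeta}
\sum_{l=1}^j\binom jl\zeta_lx_l^{j-l}=j,\qquad j\geq1 .
\end{equation}
Substitution shows that
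\[
\theta\,\mathcal T(j,i)=j+i-\sum_{l=1}^j\binom jl\zeta_lx_l^{j+i-l}.
\]
Each $\zeta_j$ is a polynomial in $x_1,\ldots,x_{j-1}$. So the only singular term of $\mathcal T(k,1)$ at $\theta=-k$ is $-\zeta_k/(\theta+k)$.

At $\theta=-k$ we have $x_l=k/(k-l)$, and so $1=x_0<x_1<\cdots<x_{k-1}$. By (\ref{zeta}) and linearity, every monic polynomial $P$ of degree $k$ satisfies
\[
P'(1)=\zeta_k+\sum_{l=1}^{k-1}\zeta_l\,P^{(l)}(x_l)/l!\,.
\]
Choose $P$ with $P^{(l)}(x_l)=0$ for $1\leq l<k$, by successive integration. If $P^{(l+1)}$ has no zero on $(-\infty,x_l]$, then $P^{(l)}$ is strictly monotone there, and so has no zero on $(-\infty,x_{l-1}]$. Starting from $P^{(k)}=k!$, we obtain $\zeta_k=P'(1)\neq0$.

In the uncoupled network $H=H_1$, so $B=-\zeta_k\neq0$. In the coupled network $\sigma=j+1$ whenever $i>0$. The function $i(i+1)/2$ has drift $j(i+1)-\theta i$, and it goes from $1$ to $0$. The expected integral of $j$ is $k$. So the expected integral of $ji$ is $\theta H_1-k-1$. Hence $H=(1+\theta)H_1-k-1$ and $B=(k-1)\zeta_k\neq0$.

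\medskip\noindent\emph{The factor $A^*$ in case I.} We use
\begin{equation}\label{alt}
\frac1{M_1\cdots M_k}=\frac{(-1)^{k-f}}{f!\,(k-f)!},\qquad\sum_{f=0}^k\frac{(-1)^{k-f}}{f!\,(k-f)!}=0 .
\end{equation}
Expand (\ref{u}) as a sum over sequences of batches and releases, and call $i$ the level. The first batch has factor $b_j$. A later batch at level $0$ has factor $b_j/\nu_0$, and the release from level $0$ has factor $1$. At a level $i\geq1$, a batch has factor $b_ji/M_i+O(p)$, and the release has factor $p\nu_0/M_i+O(p^2)$. There is one release from each level. Thus
\[
A^*=\nu_0^k\sum_{f=0}^k\frac{(-1)^{k-f}}{f!\,(k-f)!}\,\Sigma_f ,
\]
where $\Sigma_f$ is the sum, over the sequences, of the products of their batch factors at $p=0$.

Sequences with all batches at level $0$ contribute the same amount for each $f$, and cancel by (\ref{alt}). The others have at most $k-1$ factors $1/\nu_0$. They have exactly $k-1$ when $k$ single jobs arrive at level $0$ and the last job arrives at one of the levels $1,\ldots,k$. So $A^*$ is a polynomial in $\nu_0$ whose linear coefficient is
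\[
b_1^N\sum_{f=0}^k\frac{(-1)^{k-f}}{f!\,(k-f)!}\sum_{i=1}^k\frac i{M_i}.
\]
Write $\mathcal H_j=\sum_{i=1}^j1/i$. Then $\sum_{i=1}^ki/M_i=k-N\mathcal H_{k-f}$, and $\sum_{j=0}^k(-1)^j\binom kj\mathcal H_j=-1/k$. The linear coefficient is therefore $b_1^NN/(k\cdot k!)\neq0$. Every large integer $\nu_0$ gives $A^*\neq0$.

\medskip\noindent\emph{The factor $A^*$ in case II.} Here $A$ is a rational function of $\mu_0$. We show that it has a pole at $\mu_0=k$. It is then not identically zero, and every large integer $\nu_0$ will do.

At $\mu_0=k$, the coefficient on the left of (\ref{u}) vanishes only for $f=0$, $i=1$ and $a>0$. So $u_f$ is regular for $f\geq1$, and we consider $u=u_0$. Let $w=\sigma(1,0)$, which is $w_0$ in the coupled network and $1$ in the uncoupled one. From (\ref{u}),
\[
(\mu_0-k)\,u(1,1)=b_2+b_1^2\Big(\frac w{\mu_0}-\frac1k\Big).
\]
At $\mu_0=k$ the right-hand side is non-zero if $b_2>0$ and $k>b_1^2/b_2$. It is also non-zero if $b_2=0$ and $w\neq1$. In these cases put $a_*=1$.

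The only remaining case is the coupled network with $w_0=1$ and $b_j=0$ for all $j\geq2$. Then $u(1,1)=-b_1^2/(k\mu_0)$ is regular, and
\[
(\mu_0-k)\,u(2,1)=b_1^3\Big(\frac1{\mu_0^2}-\frac2{k\mu_0}\Big),
\]
which is non-zero at $\mu_0=k$. In this case put $a_*=2$.

In all cases $u(a,1)$ is regular for $a<a_*$ and has a simple pole for $a=a_*$. Since $b_1\sigma>0$, induction in (\ref{u}) shows that $u(a,1)$ has a pole of order exactly $a-a_*+1$ for $a_*\leq a\leq k$. Finally, $u(1,k)$ is a linear combination of $u(0,1),\ldots,u(k,1)$ with coefficients that are regular at $\mu_0=k$. The coefficient of $u(k,1)$ is $\prod_{i=2}^k\mu_0/(\mu_0+i-N)$, which does not vanish there. So $A$ has a pole of order $k-a_*+1\geq1$.\qed

\begin{thebibliography}{99}
\bibitem{blanc} Blanc, J.P.C.: On a numerical method for calculating state probabilities for queueing systems with more than one waiting line. J. Comput. Appl. Math. \textbf{20}, 119--125 (1987)
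\bibitem{dim} Dimitriou, I.: Stationary analysis of a tandem queue with coupled processors subject to global breakdowns. arXiv:1903.02797 (2019)
\bibitem{fi} Fayolle, G., Iasnogorodski, R.: Two coupled processors: the reduction to a Riemann--Hilbert problem. Z. Wahrsch. Verw. Gebiete \textbf{47}, 325--351 (1979)
\bibitem{fmm} Fayolle, G., Malyshev, V.A., Menshikov, M.V.: Topics in the Constructive Theory of Countable Markov Chains. Cambridge University Press (1995)
\bibitem{gam} Gamarnik, D.: Computing stationary probability distributions and large deviation rates for constrained random walks. The undecidability results. arXiv:math/0204268 (2002)
\bibitem{hkr} Hooghiemstra, G., Keane, M., van de Ree, S.: Power series for stationary distributions of coupled processor models. SIAM J. Appl. Math. \textbf{48}, 1159--1166 (1988)
\bibitem{ip} Impagliazzo, R., Paturi, R.: On the complexity of $k$-SAT. J. Comput. Syst. Sci. \textbf{62}, 367--375 (2001)
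\bibitem{ipz} Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? J. Comput. Syst. Sci. \textbf{63}, 512--530 (2001)
\bibitem{jackson} Jackson, J.R.: Networks of waiting lines. Oper. Res. \textbf{5}, 518--521 (1957)
\bibitem{lr} van Leeuwaarden, J.S.H., Resing, J.A.C.: A tandem queue with coupled processors: computational issues. Queueing Syst. \textbf{51}, 29--52 (2005)
\bibitem{lp} Lef\`evre, C., Picard, P.: A non-standard family of polynomials and the final size distribution of Reed--Frost epidemic processes. Adv. Appl. Probab. \textbf{22}, 25--48 (1990)
\bibitem{lms} Lokshtanov, D., Marx, D., Saurabh, S.: Known algorithms on graphs of bounded treewidth are probably optimal. ACM Trans. Algorithms \textbf{14}(2) (2018)
\bibitem{lmk} Louth, G., Mitzenmacher, M., Kelly, F.: Computational complexity of loss networks. Theor. Comput. Sci. \textbf{125}, 45--59 (1994)
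\bibitem{pt} Papadimitriou, C.H., Tsitsiklis, J.N.: The complexity of optimal queuing network control. Math. Oper. Res. \textbf{24}, 293--305 (1999)
\bibitem{pw} P\u{a}tra\c{s}cu, M., Williams, R.: On the possibility of faster SAT algorithms. In: Proc. SODA 2010, pp. 1065--1075 (2010)
\bibitem{ro} Resing, J., \"Ormeci, L.: A tandem queueing model with coupled processors. Oper. Res. Lett. \textbf{31}, 383--389 (2003)
\bibitem{sbdh} Sommer, J., Berkhout, J., Daduna, H., Heidergott, B.: Analysis of Jackson networks with infinite supply and unreliable nodes. Queueing Syst. (2017), doi:10.1007/s11134-017-9542-1
\bibitem{val1} Valiant, L.G.: The complexity of computing the permanent. Theor. Comput. Sci. \textbf{8}, 189--201 (1979)
\bibitem{val2} Valiant, L.G.: The complexity of enumeration and reliability problems. SIAM J. Comput. \textbf{8}, 410--421 (1979)
\bibitem{wlb} Walraevens, J., van Leeuwaarden, J.S.H., Boxma, O.J.: Power series approximations for two-class generalized processor sharing systems. Queueing Syst. \textbf{66}, 107--130 (2010)
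\end{thebibliography}
\end{document}
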